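# Exact Recovery by Greedy Pursuit: A Short Proof in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Lorenz and Trede gave a condition under which the orthogonal matching pursuit (OMP) finds the support of the sparse solution of an inverse problem from noisy data. Their proof estimates the noiseless part of the residual in every step. We give a short proof in which the iterate cancels. Each wrong atom is compared with one convex combination of the signed correct atoms, and the difference of their correlations with the residual is a positive number that can be read off from the data. The proof needs only a dimension count and the triangle inequality.

The theorem concerns the atoms which OMP selects. We also discuss when to stop, and show by an example that the noise level alone does not always tell.

## 1. Introduction

Let $K:B\to H$ be a bounded, injective, linear operator from a Banach space into a real Hilbert space. The task is to find the solution $u$ of $Ku=v$ from data
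$$v^\varepsilon=v+\eta,\qquad \|\eta\|\le\varepsilon .$$
The solution is supposed to be sparse in a dictionary $\{e_i\}_{i\in\mathbb Z}\subset B$ of unit vectors, i.e.
$$u=\sum_{i\in I}\alpha_ie_i,\qquad \alpha_i\neq0\ \text{ for } i\in I,\qquad 1\le N:=|I|<\infty .$$
With the *atoms* $d_i:=Ke_i/\|Ke_i\|$ and the coefficients $\beta_i:=\alpha_i\|Ke_i\|$ we have $v=\sum_{i\in I}\beta_id_i$. OMP searches for the support $I$ one index at a time.

> **Algorithm 1.1 (Orthogonal Matching Pursuit).** Start from $I^0=\emptyset$, $\widehat u^0=0$, $r^0=v^\varepsilon$. For $k=0,1,\dots$
>
> 1. choose $i_{k+1}\in\mathbb Z$ maximizing $|\langle r^k,d_i\rangle|$ and put $I^{k+1}=I^k\cup\{i_{k+1}\}$;
> 2. let $\widehat u^{k+1}$ minimize $\|v^\varepsilon-K\widehat u\|$ over $\operatorname{span}\{e_i\mid i\in I^{k+1}\}$;
> 3. put $r^{k+1}=v^\varepsilon-K\widehat u^{k+1}$.

We say that OMP *recovers the support exactly* if the maximizers in the first $N$ steps exist and $I^N=I$, however ties are broken.

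For exact data, Tropp [11] found the condition which governs recovery. Noisy data were treated in terms of the coherence of the dictionary in [5], and later in [1, 2, 3]. A recent guarantee for highly coherent dictionaries, in terms of sums of inner products, is given in [9]. In [4, theorem 3.1] Denis, Lorenz and Trede extend Tropp's condition itself to noisy data, and this is the theorem we prove.

Their argument follows the same plan as the short proof under coherence assumptions in [1, section 4.1], which refines [2]. One removes the noise from $r^k$, expands the remainder in the correct atoms, bounds its correlations on $I$ from below and off $I$ from above, and puts the noise back. We instead test $r^k$ against one vector which is orthogonal to everything OMP has subtracted so far. To our knowledge this argument is new. Its classical ingredients are credited in remark 3.3.

One point about the statement has to be made clear. In [4] the iteration ends once $\|r^k\|\le\varepsilon$. The proof there is about the correctness of each choice and does not exclude that this test is met before step $N$. That can in fact happen, so the theorem would be false if read as a claim about this stopping rule. We prove exact recovery in the above sense under the unchanged hypotheses, and treat stopping separately.

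Section 2 recalls the noiseless conditions and fixes notation. Section 3 contains the theorem and its complete proof. Section 4 deals with stopping rules, and section 5 concludes.

## 2. Exact Recovery Conditions

Let $D:\ell^1\to H$, $Dx=\sum_ix_id_i$, and let $P_I$ be the projection onto the coordinates in $I$. Put
$$M:=\sup_{j\notin I}\|(DP_I)^\dagger d_j\|_{\ell^1},\qquad
\mu_I:=\max_{i\in I}\sum_{j\in I\setminus\{i\}}|\langle d_i,d_j\rangle|,\qquad
\nu_I:=\sup_{j\notin I}\sum_{i\in I}|\langle d_i,d_j\rangle| .$$
Tropp's *exact recovery condition* (ERC) is $M<1$. The *Neumann ERC* of Dossal and Mallat [6] and Gribonval and Nielsen [7] is $\mu_I+\nu_I<1$. We shall not use the recovery theorems attached to these conditions.

It helps to read $M$ geometrically. The convex hull of the vectors $\pm d_i$, $i\in I$, is
$$C:=\Big\{\sum_{i\in I}x_id_i\ \Big|\ \|x\|_{\ell^1}\le1\Big\},$$
and clearly
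$$|\langle f,g\rangle|\le\max_{i\in I}|\langle f,d_i\rangle|\qquad\text{for } f\in H,\ g\in C. \tag{1}$$
Let $Q$ be the orthogonal projection onto $\operatorname{span}\{d_i\mid i\in I\}$. By the definition of the pseudoinverse, $Q=DP_I(DP_I)^\dagger$, and so
$$Qd_j\in M\cdot C\qquad\text{for } j\notin I. \tag{2}$$
Under the ERC, the projection of a wrong atom thus uses at most the fraction $M$ of the weight available in $C$. The idea of the proof is to spend the remaining $1-M$ on a direction which OMP has not touched.

## 3. Exact Recovery in the Presence of Noise

Following [4], the noise-to-signal ratio is
$$r_{\varepsilon/\alpha}:=\frac{\delta}{m},\qquad\text{where}\quad \delta:=\sup_{i\in\mathbb Z}|\langle\eta,d_i\rangle|,\quad m:=\min_{i\in I}|\beta_i| .$$

**Theorem 3.1** (Denis, Lorenz and Trede [4]). *Suppose that $\mu_I<1$ and that the $\varepsilon$ERC*
$$M<1-\frac{2\,r_{\varepsilon/\alpha}}{1-\mu_I} \tag{3}$$
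*holds. Then OMP recovers the support $I$ exactly.*

*Proof.* Condition (3) says that $\gamma:=(1-M)(1-\mu_I)\,m-2\delta>0$. Let $I^k\subsetneq I$ and fix any $l\in I\setminus I^k$. It suffices to show that the next index exists and lies in $I\setminus I^k$.

Since $N-1$ homogeneous equations in $N$ unknowns have a nonzero solution, there is a vector $p=\sum_{i\in I}x_id_i$ with $\|x\|_{\ell^1}=1$ which is orthogonal to all $d_i$, $i\in I\setminus\{l\}$. By the triangle inequality,
$$|\langle p,d_l\rangle|=\sum_{i\in I}|\langle p,d_i\rangle|\ \ge\ \sum_{i\in I}\Big(|x_i|-\sum_{j\in I\setminus\{i\}}|x_j|\,|\langle d_j,d_i\rangle|\Big)\ \ge\ 1-\mu_I . \tag{4}$$
Hence, replacing $p$ by $-p$ if necessary, $\langle v,p\rangle=\beta_l\langle d_l,p\rangle\ge(1-\mu_I)\,m$.

Now let $d=\pm d_j$ with $j\notin I$, and put
$$g:=Qd+(1-M)\,p .$$
Then $g\in C$ by (2). Both $p$ and $d-Qd$ are orthogonal to the atoms chosen so far, so $g-d\perp K\widehat u^k$. Using also $d-Qd\perp v$ and (1), we get
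$$\langle r^k,g-d\rangle=\langle v+\eta,g-d\rangle=(1-M)\langle v,p\rangle+\langle\eta,g\rangle-\langle\eta,d\rangle\ \ge\ \gamma . \tag{5}$$
By (1) again, $\max_{i\in I}|\langle r^k,d_i\rangle|\ge|\langle r^k,d_j\rangle|+\gamma$ for every $j\notin I$. So the largest correlation is positive, and it is attained in $I$ and only there. It is not attained in $I^k$, because the least squares residual $r^k$ is orthogonal to the chosen atoms. $\square$

The following remarks are not needed for the proof.

**Remark 3.2** (Comparison with the original proof). The proof in [4] introduces the noiseless residual $s^k=r^k-\eta$ and represents it through a pseudoinverse of $P_ID^*$. It bounds a quotient of correlations by an operator norm on $\ell^\infty$, passes to the adjoint on $\ell^1$, and identifies that norm with $M$. Finally it bounds $\max_{i\in I}|\langle s^k,d_i\rangle|$ from below in each step.

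The operator norms can be avoided by Hölder's inequality. Even then, one has to control the vector $s^k$ through two maxima which change with $k$, its largest correlation and its largest coefficient. The second is easily overlooked. The bound $|\langle s^k,d_l\rangle|\ge(1-\mu_I)|\beta_l|$, stated in [4] for every unselected $l$, fails for $\langle d_1,d_2\rangle=-\frac12$, $s^0=d_1+2d_2$ and $l=1$. It is repaired by working with the largest coefficient of $s^k$.

The proof above has no noiseless residual and neither of these maxima. Any missing index $l$ will do, since $p$ does not see the other coefficients. The iterate drops out in the first equality of (5), and nothing that depends on it is estimated.

**Remark 3.3** (Origin of the ingredients). The vector $p$ is a multiple of a member of the system biorthogonal to $\{d_i\}_{i\in I}$. Inequality (4) is the classical estimate for diagonally dominant matrices, cf. [12]. Polytopes were used to interpret the ERC by Plumbley [10]. Excluding an option because a mixture of other options beats it is the device known in game theory as domination by a mixed strategy.

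**Remark 3.4** (Variants). The same lines give the following.

(a) *Neumann $\varepsilon$ERC.* By homogeneity, the inequalities in (4) show that $\sum_{i\in I}|\langle Dx,d_i\rangle|\ge(1-\mu_I)\|x\|_{\ell^1}$ for every $x$ supported in $I$. Taking $Dx=Qd_j$ gives $(1-\mu_I)M\le\nu_I$. Hence $\mu_I+\nu_I<1-2r_{\varepsilon/\alpha}$ implies the hypotheses of theorem 3.1. This is [4, proposition 3.2].

(b) *No diagonal dominance.* Suppose only that the Gram matrix $G=(\langle d_i,d_j\rangle)_{i,j\in I}$ is invertible. In place of (4) we have $|\langle p,d_l\rangle|=\|Gx\|_{\ell^1}\ge1/\|G^{-1}\|_{\ell^1,\ell^1}$. So OMP recovers $I$ if
$$M<1-2\,r_{\varepsilon/\alpha}\,\|G^{-1}\|_{\ell^1,\ell^1}.$$
For $\eta=0$ this is Tropp's theorem. The same condition was obtained for $\ell^1$-penalized Tikhonov regularization in [8, theorem 4.5].

(c) *Weak OMP.* Suppose that any atom reaching the fraction $\omega\in(0,1]$ of the supremum of the correlations may be chosen. Take $g=Qd+(\omega-M)p\in\omega C$. Then (5) holds with $\gamma=(\omega-M)(1-\mu_I)m-(1+\omega)\delta$, and $I$ is recovered if $\mu_I<1$ and
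$$M<\omega-\frac{(1+\omega)\,r_{\varepsilon/\alpha}}{1-\mu_I}.$$
The condition in [4, remark 3.3] has $2$ in place of $1+\omega$.

(d) *Complex scalars.* Replace the signs by factors of modulus one and take real parts in (5).

## 4. Stopping Rules

### Analysis

We consider the test $\|r^k\|\le\varepsilon$ of [4], and a test on the correlations as used in [3, 9].

**Proposition 4.1.** *Let the hypotheses of theorem 3.1 hold.*

(i) *The test $\|r^k\|\le\varepsilon$ is met at step $N$ at the latest, so OMP with this test never selects a wrong atom. It is first met at step $N$ if $\varepsilon+\delta<(1-\mu_I)m$. This is the case whenever (3) holds with $r_{\varepsilon/\alpha}$ replaced by its upper bound $\varepsilon/m$.*

(ii) *The range of thresholds $(1+M)\delta\le\tau<(1-\mu_I)m-\delta$ is not empty. For each such $\tau$ the test $\sup_i|\langle r^k,d_i\rangle|\le\tau$ is first met at step $N$.*

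*Proof.* For $k<N$ take $p\in C$ from the proof of theorem 3.1. By (1),
$$\|r^k\|\ \ge\ \sup_i|\langle r^k,d_i\rangle|\ \ge\ \langle r^k,p\rangle=\langle v+\eta,p\rangle\ \ge\ (1-\mu_I)m-\delta . \tag{6}$$
On the other hand $r^N=\eta-Q\eta$, so $\|r^N\|\le\varepsilon$. If (3) holds with $\varepsilon/m$, then $\varepsilon+\delta\le2\varepsilon<(1-\mu_I)m$. This proves (i).

The correlations of $r^N$ vanish on $I$. For $j\notin I$, (1) and (2) give, as in [8, equation (14)],
$$|\langle r^N,d_j\rangle|=|\langle\eta,d_j-Qd_j\rangle|\le(1+M)\delta .$$
Moreover, (3) yields $(1-\mu_I)m>2\delta/(1-M)\ge(2+M)\delta$. Together with (6) this proves (ii). $\square$

### A Numerical Example

Some extra assumption in (i) is unavoidable. Let $K$ be the identity on $\ell^2(\mathbb Z)$ with the standard basis as dictionary, so that $M=\mu_I=0$ and (3) reads $r_{\varepsilon/\alpha}<\frac12$. Let $v^\varepsilon=10e_1+4e_2$ and $\varepsilon=\sqrt{18}$. These data arise in both of the following ways.

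| $u$ | $\eta$ | $\lVert\eta\rVert$ | $r_{\varepsilon/\alpha}$ | $I$ |
|---|---|---|---|---|
| $7e_1+7e_2$ | $3e_1-3e_2$ | $\sqrt{18}$ | $3/7$ | $\{1,2\}$ |
| $10e_1$ | $4e_2$ | $4$ | $2/5$ | $\{1\}$ |

Both rows satisfy the hypotheses of theorem 3.1. OMP selects the index $1$ and then the index $2$, so $I^N=I$ in both cases. However, $\|r^1\|=4<\varepsilon$, so for the first row the test of [4] ends the iteration one step early.

Since the two supports differ, no method which is given only $K$, the dictionary, $v^\varepsilon$ and $\varepsilon$ can return the support for every signal satisfying (3). The theorem therefore has to be understood as a statement about the selected atoms.

## 5. Conclusion and Future Prospects

Under the $\varepsilon$ERC, each wrong atom loses against a convex combination of the signed correct atoms, by a margin which stays constant as long as a given correct atom is missing. This observation proves the recovery theorem of [4], and with it the Neumann and weak versions.

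The proof treats both signs of every atom alike. If the coefficients are known to be non-negative, it would be natural to study a one-sided pursuit by means of the convex hull of $0$ and the $d_i$, $i\in I$. We leave open whether this improves the resolution bounds of [4] for mass spectrometry and digital holography.
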